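# Private Microdata with Exact Margins: Two Are Tractable, Three Are Conditionally Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a polynomial-time differentially private mechanism can release accurate microdata under invariants, that is, a non-negative integer table with exactly the confidential margins. For two invariant margins, we give a mechanism that accepts arbitrary public bounds on the cells, including binary constraints and structural zeros, and any explicitly listed workload of counting queries. Its running time is polynomial in the numbers of cells, records and queries. For $N$ records and a constant privacy budget, its expected maximum error is $\tilde O(N^{6/7})$ under pure privacy and $\tilde O(N^{9/11})$ under approximate privacy, and its error in the individual cells is logarithmic. Unless $\mathrm{NP}=\mathrm{RP}$, efficient post-processing of the workload answers and a noisy histogram cannot achieve this.

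We also prove a converse, assuming the non-uniform parameterized hardness of Clique. For every fixed family of three or more margins, none contained in another, with unbounded numbers of categories, no efficient private mechanism has error $\tilde O(N^{1-\gamma})$ for any $\gamma>0$, even on a single query.

## 1 Introduction

**Motivation.** A statistical agency often has to publish some margins of a table exactly, protect everything else, and deliver the result as a file of records. Dharangutte, Gao, Gong and Yu (2022) formalized the first two requirements as *integer subspace differential privacy*. Their mechanisms add symmetric noise from a lattice, so released counts can be negative. They left open the design of efficient mechanisms under binary and inequality constraints.

These constraints affect accuracy as well as sampling. Take the $N\times N$ identity table with invariant row and column sums, and condition Laplace noise on feasibility. At a constant privacy budget, only $O(1)$ records stay on the diagonal in expectation. Every cell is within one of the truth, yet the diagonal count is almost entirely lost.

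We therefore ask for accuracy on a workload of counts chosen by the curator. Without invariants, this is possible in time polynomial in the size of the table (Hardt, Ligett and McSherry, 2012). With invariants and unlimited time, it suffices to search for the feasible table that best fits the private answers. Our question is which invariants permit both accuracy and efficiency.

**Our contribution.** For invariants given by margins, the boundary lies between two margins and three.

1. With two margins and arbitrary cell bounds, there is an efficient mechanism for every workload. At a constant budget, its error is $\tilde O(N^{6/7})$ under pure privacy and $\tilde O(N^{9/11})$ under approximate privacy. If non-negativity is the only bound, pure privacy is possible with error $\tilde O(N^{2/3})$. These results are unconditional (Theorem 5).
2. With structural zeros, fitting a table to measurements of the workload and the cells cannot give error $N^{1-\gamma}$ in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$ (Proposition 10).
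3. With three or more margins, no efficient private mechanism has error $\tilde O(N^{1-\gamma})$, even for one query and no structural zeros. This assumes that Clique is hard for circuits (Theorem 11).

Our mechanism avoids the obstacle in item 2 by consulting the confidential table during estimation. It improves a public feasible table along short alternating cycles. When this search is blocked, it finds a cut on which *all* feasible tables nearly agree. The values on such a cut have a short description, so values compatible with a table near the confidential one can be selected privately at low cost. Fixing them splits the problem, and a halving argument bounds the total cost of all splits.

**Related work.** The Census TopDown algorithm takes noisy measurements and then enforces invariants by optimization (Abowd et al., 2022). Gong and Meng (2020) instead condition the noise on the constraints. Chen and Liu (2026) recently gave an approximation scheme for counting bounded integer flows with log-concave weights, the counting problem behind such conditioning for two margins. The identity example shows that even a perfect sampler would not give workload accuracy. Bailie, Gong and Meng (2025) prove a privacy guarantee for data swapping subject to its invariants. We know of no earlier efficient mechanism with error $N^{1-\Omega(1)}$ for general workloads under two exact margins and cell bounds.

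Cutting long alternating cycles is a known way to round matchings with side constraints (Arora, Frieze and Kaplan, 2002; Chekuri, Vondrák and Zenklusen, 2011). Our $\tilde O(N^{2/3})$ bound is an application of that idea. Cutting leaves some vertices unmatched, and under structural zeros their repair can change the whole table. Private splitting is the new step that deals with this. It combines ball growing (Leighton and Rao, 1999) with the exponential mechanism (McSherry and Talwar, 2007), using a distance score as in Asi and Duchi (2020).

Finding a three-way table from its two-way margins is NP-hard (Irving and Jerrum, 1994; De Loera and Onn, 2004). Atserias and Kolaitis (2021) show that finding a table is easy for acyclic families of margins and NP-hard for all others. These results do not settle our question, because a curator already holds a feasible table. Our boundary also differs from theirs, since three one-way margins form an acyclic family. The hardness of synthetic data due to Ullman and Vadhan (2011) concerns exponentially large domains, whereas we allow time polynomial in the domain. Our reduction adapts the advice argument for selective sets (Ko, 1983; Hemaspaandra et al., 1996).

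## 2 Private Microdata under Invariant Margins

A table has $r$ attributes with $n_1,\dots,n_r$ categories, and $d=\prod_i n_i$ cells. The confidential table is $x\in\mathbb N^d$, with $N=\|x\|_1\ge1$ records. For $F\subseteq[r]$, the $F$-margin is obtained by summing out the attributes outside $F$.

A *margin family* $\mathcal F$ is a nonempty collection of subsets of $[r]$, none containing another. This loses no generality, since a margin determines its submargins. We write $x\equiv x'$ if the tables have the same $F$-margin for all $F\in\mathcal F$. The family is fixed, and the numbers of categories are part of the input.

There may also be public integer bounds $0\le\ell_e\le u_e\le\infty$ on each cell $e$, which $x$ satisfies. A table is *feasible* if it is integral, equivalent to $x$, and within the bounds. A *microdata mechanism* always outputs a feasible table.

**Definition 1** (Dharangutte et al., 2022). A mechanism $M$ is *$(\epsilon,\delta)$-private* if, for all $x\equiv x'$ and all events $E$,
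$$
\Pr[M(x)\in E]\le e^{\epsilon\|x-x'\|_1}\Pr[M(x')\in E]+\frac{e^{\epsilon\|x-x'\|_1}-1}{e^\epsilon-1}\,\delta .
$$

Suppose an algorithm receives the margins as a public parameter. If, for each value of that parameter, it is $(\epsilon,\delta)$-differentially private under adding or removing a record, then it satisfies Definition 1 by group privacy.

A *workload* is an explicitly listed matrix $Q\in[-1,1]^{m\times d}$ with rows $q_1,\dots,q_m$. The *error* of $y$ is $\|Q(y-x)\|_\infty$. A mechanism is *efficient* if its expected running time is polynomial in $d,N,m$. The notation $\tilde O$ hides factors polylogarithmic in $d,N,m$, and in $1/\delta$ when $\delta>0$.

**Definition 2.** Fix $\epsilon>0$ and a function $\delta=\delta(d)\to0$, possibly zero. A margin family is *tractable* if there are constants $C,\gamma>0$ and an efficient $(\epsilon,\delta)$-private microdata mechanism whose expected error is at most
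$$CN^{1-\gamma}\log^C(2dmN)$$
for all tables and workloads, when non-negativity is the only cell bound.

Our lower bound uses a non-uniform version of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the non-uniform exponential time hypothesis by the reduction of Chen et al. (2006).

**Assumption 3.** There is no constant $c$ such that, for every $k$, the $k$-Clique problem on $n$-vertex graphs has circuits of size $O_k(n^c)$.

**Theorem 4 (classification).** *Every margin family with at most two members is tractable. Under Assumption 3, no other margin family is tractable.*

The two halves are Theorems 5 and 11.

## 3 Mechanisms for Two Margins

**Theorem 5 (privacy and accuracy).** *Let $|\mathcal F|\le2$ and $0<\epsilon\le1$. There are efficient microdata mechanisms with the following guarantees.*

- *(a) For arbitrary cell bounds: $(\epsilon,0)$-privacy and expected error $\tilde O\big(N(\epsilon N)^{-1/7}\big)$.*
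- *(b) For arbitrary cell bounds and $0<\delta\le1/e$: $(\epsilon,\delta)$-privacy and expected error $\tilde O\big(N(\epsilon N)^{-2/11}\big)$.*
- *(c) When non-negativity is the only bound: $(\epsilon,0)$-privacy and expected error $\tilde O\big(N(\epsilon N)^{-1/3}\big)$.*

*In (a) and (b), the output $y$ also satisfies $\mathbb E\|y-x\|_\infty=O(\log(2dN)/\epsilon)$.*

The proofs for this section are in Appendix A. As usual, we count arithmetic operations and draws from the stated noise distributions as single steps.

### 3.1 Two margins and flows

Call the entries of the first margin *rows* and those of the second *columns*. If there is only one margin, use the grand total as the second. Every cell belongs to one row and one column, so the cells are the edges of a bipartite multigraph.

Let $b_v$ be the invariant count at node $v$. Nodes with $b_v=0$ and their cells can be deleted. Put $\operatorname{vol}(S)=\sum_{v\in S}b_v$, so that the total volume is $2N$.

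Let $\Omega$ be the set of feasible tables. The algorithm will shrink $\Omega$ by *pinning* cells, which means setting $\ell_e=u_e$. A cell is *open* if $\ell_e<u_e$, and a *component* is a connected component of the graph of open cells. Minimum-cost flow lets us test whether $\Omega$ is empty, minimize a linear function over it, and compute
$$\operatorname{dist}(x,\Omega)=\min_{z\in\Omega}\|x-z\|_1$$
in polynomial time.

An integer table $y$ within the current bounds has a *residual graph*. A cell $e$ contributes an arc from its row to its column if $y_e<u_e$, and the reverse arc if $y_e>\ell_e$. We identify a directed path or cycle $P$ with the vector that adds one along its row-to-column arcs and subtracts one along its column-to-row arcs. Its length is $|P|$. A cycle preserves all margins, and a path changes only those at its two ends.

### 3.2 Local search

Let $a\in\mathbb R^m$ be public target answers, and let $D$ be a positive multiple of four. Set
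$$
\eta=\Big(\frac{D\ln(2m)}N\Big)^{1/3},\qquad L=\lceil4D/\eta\rceil,\qquad\beta=\frac{\eta}{4L},
$$
and define
$$
\Phi(y)=\frac1\beta\ln\sum_{i=1}^m\Big(e^{\beta(q_i\cdot y-a_i)}+e^{-\beta(q_i\cdot y-a_i)}\Big).
$$

The search starts from any $y\in\Omega$ computed from the margins and bounds. If $\eta>1$, it returns $y$ immediately. Otherwise it repeats the following steps.

1. Put $g=\nabla\Phi(y)$, and find $y^*\in\Omega$ minimizing $g\cdot y^*$. If $g\cdot(y^*-y)\ge-2\eta N$, **return** $y$.
2. Decompose $y^*-y$ into simple directed cycles without cancellation. Cut every cycle longer than $2L$ into paths with lengths in $[L,2L]$. Among the resulting paths and uncut cycles, choose $P$ with $g\cdot P<-\eta|P|$.
3. If $P$ is a cycle, replace $y$ by $y+P$.
4. If $P$ is a path from $s$ to $t$, put $y'=y+P$. Look for a path $R$ from $t$ to $s$ of length at most $D$ in the residual graph of $y'$. If there is one, replace $y$ by $y'+R$. Otherwise, report that the search is **blocked** at $y'$.

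**Lemma 6.** *In polynomial time, the search is either blocked or returns $y\in\Omega$ with*
$$
\|Qy-a\|_\infty\le\min_{z\in\Omega}\|Qz-a\|_\infty+22N^{2/3}(D\ln(2m))^{1/3}.
$$

### 3.3 Private splitting

A blocked search gives information about every feasible table. Write $\lambda=\log_2(2N)$, and let $\partial S$ be the set of open cells with exactly one end in $S$.

**Lemma 7.** *Suppose $D\ge4\lambda$ and the search is blocked at $y'$. One can find, in polynomial time, a component $K$ and a nonempty $S\subset K$ such that $\operatorname{vol}(S)\le\operatorname{vol}(K)/2$ and*
$$
1+\sum_{e\in\partial S}|z_e-y'_e|\le\frac{8\lambda}{D}\operatorname{vol}(S)\qquad\text{for all }z\in\Omega. \tag{1}
$$

The cut may contain many cells, but (1) allows us to pin all of them with few private decisions.

Order the cells of $\partial S$. Classify each $z\in\Omega$ by the first unpinned cell of this list at which it differs from $y'$, together with its value there. One further class contains the tables with no such cell. There are at most
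$$H=d(N+1)+1$$
nonempty classes, and each is obtained from $\Omega$ by pinning cells.

A *selection* replaces $\Omega$ by a nonempty class $\Omega'$, chosen with probability proportional to
$$
\exp\big(-\epsilon_0\operatorname{dist}(x,\Omega')/2\big). \tag{2}
$$
A *split* repeats selections until it chooses the class with no further difference. All of $\partial S$ is then pinned.

**Definition 8.** *Private estimation* runs the local search. Whenever the search is blocked, it splits along the set from Lemma 7 and restarts the search in the new $\Omega$. It outputs the first table that the search returns.

**Theorem 9 (private estimation).** *Let $D\ge4\lambda$ and $T=16N\lambda^2/D$. Private estimation runs in polynomial time. It accesses $x$ only through selections, each of which is $\epsilon_0$-differentially private, and every execution makes at most $T$ selections. Starting from a nonempty set $\Omega_0$, it outputs $y\in\Omega_0$ with*
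$$
\mathbb E\|Qy-a\|_\infty\le\|Qx-a\|_\infty+\operatorname{dist}(x,\Omega_0)+22N^{2/3}(D\ln(2m))^{1/3}+\frac{2T\ln H}{\epsilon_0}.
$$

The targets can come from any private measurement. Theorem 5 follows by supplying them with private multiplicative weights and balancing the last two terms.

## 4 Limits of Implementation

We first show that measuring the workload and the cells is not enough for the guarantee of Theorem 5.

**Proposition 10.** *Fix $0<\gamma<1$ and $\epsilon>0$. Consider an algorithm that receives two margins, the cell bounds, $Q$, the exact answers $Qx$, and $x+w$, where the entries of $w$ are independent with $\Pr[w_e=j]\propto e^{-\epsilon|j|}$. Unless $\mathrm{NP}=\mathrm{RP}$, no such polynomial-time algorithm returns, for every instance and with probability at least $2/3$, a feasible table with error at most $N^{1-\gamma}$. This holds for three-attribute tables with two one-way margins, and with $d,m$ polynomial in $N$.*

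With a third margin, further access to the data no longer helps.

**Theorem 11.** *Under Assumption 3, no margin family with at least three members is tractable. This remains true if the workload consists of a single query with coefficients in $\{0,1\}$.*

The proof encodes the disjoint union of two graphs in the margins. A clique in either graph gives a table, and any two such tables are close. A private mechanism that is given a clique of one graph must therefore sometimes return a clique of the other. A circuit can exploit this by storing solved instances. The query forces most of the output to respect the encoding, even when the margins alone are easy to satisfy. Both proofs are in Appendix B.

## 5 Discussion and Future Work

Subject to Assumption 3, the number of margins decides whether efficient private microdata can be accurate for general workloads. Two margins remain tractable under binary constraints and structural zeros. The lower bound is a worst-case statement with growing numbers of categories, so it leaves room for special workloads and special tables. Our mechanisms control total error, and we make no claim that they are unbiased.

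We have not determined the best exponent for two margins. Error of order $\sqrt N$ is unavoidable for some workloads (Dinur and Nissim, 2003), and a gap remains between that rate and ours. One source of loss is that we select the pinned values one at a time. Selecting them jointly and efficiently would improve the exponents. It would also be useful to treat inequality constraints on aggregated counts, and degree sequences of non-bipartite graphs.

## A Proofs for Two Margins

**Proof of Lemma 6.** Any two feasible tables are within $\ell_1$ distance $2N$, so the claim is immediate if $\eta>1$. Assume $\eta\le1$.

The function $\Phi$ is convex. Its gradient is an average of the vectors $\pm q_i$, so $\Phi$ is $1$-Lipschitz in $\ell_1$. Its second derivative in direction $v$ is $\beta$ times a variance of the numbers $\pm q_i\cdot v$. Hence
$$
\Phi(y+v)\le\Phi(y)+g\cdot v+\tfrac\beta2\|v\|_1^2. \tag{3}
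$$
Also,
$$
\|Qy-a\|_\infty\le\Phi(y)\le\|Qy-a\|_\infty+\ln(2m)/\beta. \tag{4}
$$

The difference $y^*-y$ is an integer circulation, so the decomposition in step 2 exists. Its pieces have total length at most $2N$, and their inner products with $g$ sum to less than $-2\eta N$. Some piece therefore has $g\cdot P<-\eta|P|$. The table $y+P$ lies coordinatewise between $y$ and $y^*$, so it respects the bounds. Since $|P|\le2L$, (3) gives
$$
\Phi(y+P)\le\Phi(y)-\eta|P|+\beta L|P|=\Phi(y)-\tfrac34\eta|P|.
$$

If $P$ is a path, adding $R$ restores the margins and respects the bounds. It raises $\Phi$ by at most $D\le\eta L/4\le\eta|P|/4$. Thus every completed iteration preserves feasibility and lowers $\Phi$ by at least $\eta/2$. As $\Phi$ varies by at most $2N$ on $\Omega$, there are at most $4N/\eta\le4N^{4/3}$ such iterations.

When the search returns, convexity gives $\Phi(z)\ge\Phi(y)+g\cdot(z-y)\ge\Phi(y)-2\eta N$ for every $z\in\Omega$. By (4) and $L\le5D/\eta$, the excess error is at most
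$$
2\eta N+\frac{20D\ln(2m)}{\eta^2}=22\eta N. \qquad\square
$$

**Proof of Lemma 7.** Let $K$ be the component containing $P$, and work in the residual graph of $y'$. Consider the ball of nodes at distance at most $D/2$ from $t$, and the ball of nodes at distance at most $D/2$ to $s$. They are disjoint subsets of $K$, so one has volume at most $\operatorname{vol}(K)/2$.

Let $V_0,\dots,V_{D/2}$ be the distance layers of that ball, and put $B_j=V_0\cup\dots\cup V_j$. The layers alternate between rows and columns. For the ball from $t$, call $j<D/2$ *admissible* if $V_j$ is a layer of columns. For the ball to $s$, call it admissible if $V_j$ is a layer of rows. In either case there are $D/4$ admissible indices.

Put $\varphi=4\lambda/D\le1$. Some admissible $j$ satisfies
$$
\operatorname{vol}(V_{j+1})\le\varphi\operatorname{vol}(B_j). \tag{5}
$$
Otherwise the ball would have volume greater than $(1+\varphi)^{D/4}\ge2^{\varphi D/4}=2N$. Take $S=B_j$.

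For any $z\in\Omega$, the vector $z-y'$ is a flow of value one from $t$ to $s$ in the residual graph. Suppose first that $S$ is a ball from $t$. Every arc leaving $S$ goes from a column in $V_j$ to a row in $V_{j+1}$. Such an arc decreases its cell $e$, so it carries at most $y'_e$ units. The layer $V_{j+1}$ contains neither $s$ nor $t$, so $y'$ has the prescribed margins there. The flow leaving $S$ is therefore at most $\operatorname{vol}(V_{j+1})$, and the flow entering $S$ is one less than the flow leaving it.

If $S$ is a ball to $s$, every arc entering $S$ goes from a column in $V_{j+1}$ to a row in $V_j$. The same argument applies with entering and leaving exchanged. In both cases,
$$
\sum_{e\in\partial S}|z_e-y'_e|\le2\operatorname{vol}(V_{j+1})-1,
$$
and (5) gives (1). $\square$

**Proof of Theorem 9.** *Number of selections.* Within a split, every selection except the last pins a new cell to a value different from $y'$. The set $\Omega$ stays nonempty. By (1), the split makes at most $(8\lambda/D)\operatorname{vol}(S)$ selections.

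After the split, each node of $S$ lies in a component contained in $S$. The volume of its component has therefore at least halved. Components never merge, and their volumes lie in $[1,2N]$, so a node belongs to $S$ in at most $\lambda$ splits. Consequently,
$$
\sum_{\text{splits}}\operatorname{vol}(S)\le2N\lambda,
$$
and there are at most $16N\lambda^2/D=T$ selections. This holds for every sequence of outcomes and every $x$.

*Running time.* Each split increases the number of components, so there are at most $2N$ splits. Each selection requires at most $H$ flow computations, and Lemma 6 bounds the time between splits.

*Privacy.* The search, the cuts and the classes depend only on public inputs and earlier selections. The score $\operatorname{dist}(x,\Omega')$ has sensitivity one on all of $\mathbb N^d$. Thus (2) is an $\epsilon_0$-differentially private exponential mechanism.

*Accuracy.* In one selection, let $\Delta_i$ be the distances from $x$ to the classes, $p_i$ their probabilities, and $Z=\sum_i e^{-\epsilon_0\Delta_i/2}$. The classes partition $\Omega$, so $\min_i\Delta_i=\operatorname{dist}(x,\Omega)$. We have
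$$
\frac{\epsilon_0}2\sum_i p_i\Delta_i=-\sum_i p_i\ln p_i-\ln Z\le\ln H+\frac{\epsilon_0}2\operatorname{dist}(x,\Omega).
$$
Each selection thus raises the distance by at most $2\ln H/\epsilon_0$ in conditional expectation. The final set has expected distance at most $\operatorname{dist}(x,\Omega_0)+2T\ln H/\epsilon_0$ from $x$. Finally,
$$
\min_{z\in\Omega}\|Qz-a\|_\infty\le\|Qx-a\|_\infty+\operatorname{dist}(x,\Omega),
$$
so Lemma 6 completes the proof. $\square$

**Proof of Theorem 5.** The workload bounds are trivial if $\epsilon N<1$, so assume $\epsilon N\ge1$ when verifying them. We use three stages, each with budget $\epsilon/3$.

*Targets.* Theorem 2.2 of Hardt, Ligett and McSherry (2012) gives an efficient $\epsilon'$-differentially private algorithm with the following guarantee. After $J$ rounds on $m'$ queries, it outputs a non-negative real table of mass $N$ whose error is at most
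$$
2N\sqrt{(\log d)/J}+10J(\log m')/\epsilon'
$$
with probability at least $1-2J/m'$. Take $\epsilon'=\epsilon/3$ and $J=\lceil(\epsilon N)^{2/3}\rceil$, and repeat queries so that $m'=m+2N^2$. The answers $a$ on this table satisfy
$$
\mathbb E\|Qx-a\|_\infty=\tilde O\big(N(\epsilon N)^{-1/3}\big). \tag{6}
$$

*Cells.* Release $x+w$, with independent entries $\Pr[w_e=j]\propto e^{-\epsilon|j|/3}$. Put $\tau=\lceil(3/\epsilon)\ln(2dN)\rceil$. Let $\tau'\ge\tau$ be the least integer for which some feasible table is within $\ell_\infty$ distance $\tau'$ of $x+w$. Add this requirement to the cell bounds, and call the resulting set $\Omega_0$.

With probability at least $1-1/N$ we have $\|w\|_\infty\le\tau$, and then $x\in\Omega_0$. Thus $\mathbb E\operatorname{dist}(x,\Omega_0)\le2$. Moreover, $\tau'\le\max(\tau,\|w\|_\infty)$, so every $y\in\Omega_0$ has $\|y-x\|_\infty\le\tau+2\|w\|_\infty$. This proves the bound on cell errors.

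*Estimation.* Let $\theta=1/7$ in (a) and $\theta=2/11$ in (b). Run private estimation with
$$
D=4\big\lceil\lambda N(\epsilon N)^{-3\theta}\big\rceil .
$$
It makes at most $T'=\lceil T\rceil=\tilde O((\epsilon N)^{3\theta})$ selections. The third term in the bound of Theorem 9 is $\tilde O(N(\epsilon N)^{-\theta})$.

For (a), take $\epsilon_0=\epsilon/(3T')$ and apply basic composition. The last term in the bound is $\tilde O((\epsilon N)^{6/7}/\epsilon)$, as required.

For (b), take $\epsilon_0=\epsilon/\big(3\sqrt{8T'\ln(1/\delta)}\big)$. By advanced composition (Dwork, Rothblum and Vadhan, 2010), the selections are together $(\epsilon'',\delta)$-differentially private, where
$$
\epsilon''=\epsilon_0\sqrt{2T'\ln(1/\delta)}+T'\epsilon_0(e^{\epsilon_0}-1)\le\epsilon/3.
$$
The last term is now $\tilde O((\epsilon N)^{9/11}/\epsilon)$. In both cases, (6) and the triangle inequality give the stated error, and composing the three stages gives privacy.

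For (c), omit the cell stage and run the local search with $D=4$. A row and a column share a cell exactly when they agree on the attributes common to the two margins. Every row therefore has a residual arc to every column in its component. If $t$ is a column, reversing the last arc of $P$ leads from $t$ to a row. If $s$ is a row, reversing the first arc of $P$ leads from a column to $s$. Hence there is always a return path of length at most three, and the search is never blocked. Lemma 6 and (6) give the result. $\square$

## B Proofs for the Lower Bounds

### B.1 Post-processing

**Proof of Proposition 10.** Take an instance of Exact Cover, padded to have $n\ge2$ sets and at most $n$ elements. Put $h=n^{\lceil1/\gamma\rceil}$. For each set, create a cycle on $h$ new rows and $h$ new columns, all with margin one. Every other row–column pair is a structural zero. Each cycle has two perfect matchings, which we call *on* and *off*.

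For each element, let a query count the records on the on-edges of the sets containing it. A table encodes an exact cover if and only if every answer is $h$. All feasible answers are multiples of $h$, and $N^{1-\gamma}=(nh)^{1-\gamma}<h$. If $x$ encodes an exact cover, then so does any output with the required accuracy. The margins and the answers $Qx$ are known without knowing the cover.

It remains to simulate $x+w$. Add a third attribute with $K$ categories, which the margins and queries ignore, and give each record an independent uniform category. Consider the $K$ cells of an occupied edge. Their likelihood ratio relative to pure noise is an average of $K$ independent variables, each with mean one and bounded by $e^\epsilon$. Their total variation distance from pure noise is therefore at most $e^\epsilon/\sqrt K$.

With $K\ge100e^{2\epsilon}N^2$, the whole noisy histogram is within distance $1/10$ of pure noise. Running the algorithm on pure noise finds an exact cover with probability greater than $1/2$ whenever one exists. Covers can be verified, so $\mathrm{NP}=\mathrm{RP}$. $\square$

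### B.2 Encoding cliques in tables

**Lemma 12.** *For $k\ge2$ and $n\ge1$, there is $\nu=\Theta(k^2n^2)$ with the following property. Given a graph $G$ on $2n$ vertices and an ordered $k$-clique $c$, one can compute a table $z(G,c)\in\{0,1\}^{\nu\times\nu\times3}$, in time polynomial in $\nu$, such that:*

1. *it has at most $3\nu$ records, and its two-way margins depend only on $G$;*
2. *$\|z(G,c)-z(G,c')\|_1\le60k^2$ for any two ordered $k$-cliques $c,c'$;*
3. *from $G$ and any non-negative integer table with these margins, one can compute a $k$-clique of $G$ in polynomial time.*

**Proof.** *A linear system.* Introduce a binary unknown $f_{i,v}$ for each $i\in[k]$ and vertex $v$. For $i\ne j$ and each ordered edge $(v,v')$, introduce a binary unknown $h_{ij,vv'}$, identified with $h_{ji,v'v}$. Impose
$$
\sum_{v,v'}h_{ij,vv'}=1\quad(i<j),\qquad\qquad f_{i,v}+\sum_{v'}h_{ij,vv'}=1\quad(i\ne j,\ \text{all }v).
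$$
The first equations select an edge for each pair of positions. The second say that $f_{i,v}=0$ exactly at the endpoint assigned to position $i$, whichever $j$ is used. Binary solutions thus correspond to ordered $k$-cliques.

Two solutions differ in at most $2k$ unknowns $f$, each occurring $k-1$ times, and at most $k(k-1)$ unknowns $h$, each occurring three times. They differ in at most $5k^2$ occurrences.

*Three types of equations.* For every occurrence $o$, introduce binary unknowns $p_o,\bar p_o$. Let $o^+$ be the next occurrence of the same original unknown, in cyclic order. Regard each original equation $E$ as a set of occurrences, and impose:

- type 0: $\sum_{o\in E}p_o=1$ and $\sum_{o\in E}\bar p_o=|E|-1$;
- type 1: $p_o+\bar p_o=1$;
- type 2: $\bar p_o+p_{o^+}=1$.

Types 1 and 2 force all occurrences of an unknown to agree, so the solutions again correspond to cliques. Every new unknown occurs in exactly one equation of each type. Two solutions differ in at most $10k^2$ unknowns.

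*The table.* Index the three attributes by the new unknowns, the new equations, and $\mathbb Z_3$. Pad the first two to size $\nu$ with empty categories. Given a solution, suppose an unknown $p$ has value $\xi\in\{0,1\}$ and occurs in an equation $E$ of type $j$. Place one record in cell $(p,E,j+\xi)$.

The unknown–equation margin is the incidence matrix of the system. The unknown–$\mathbb Z_3$ margin equals one for every unknown and every element of $\mathbb Z_3$. An equation $E$ of type $j$ with right-hand side $b$ has counts $|E|-b,\ b,\ 0$ at $j,\ j+1,\ j+2$. This proves item 1. Changing one unknown changes six cells, which proves item 2.

Conversely, consider any non-negative integer table with these margins. For each unknown, it defines a bijection $\sigma$ from the three equation types to $\mathbb Z_3$, with $\sigma(j)\in\{j,j+1\}$. If $\sigma(j)=j+1$ for one $j$, injectivity forces the same for all $j$. So $\sigma$ is the identity or the shift, which we read as $0$ or $1$. The equation–$\mathbb Z_3$ margin says that these values solve the system. This proves item 3. $\square$

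### B.3 Families with at least three margins

Give every attribute outside a set $W$ a single category. The invariants then reduce to the maximal members of $\{F\cap W:F\in\mathcal F\}$, which we call the *trace* on $W$. The first two cases below are the standard obstructions to acyclicity; see Atserias and Kolaitis (2021).

**Lemma 13.** *If $|\mathcal F|\ge3$, some trace is one of the following:*

- *(i) all subsets of size $|W|-1$, where $|W|\ge3$;*
- *(ii) the edges of a cycle of length at least four;*
- *(iii) three singletons;*
- *(iv) the edges of a path on four vertices.*

**Proof.** Consider the graph on $\bigcup\mathcal F$ in which two attributes are adjacent if some member contains both. If a clique is contained in no member, a minimal such clique gives (i). Otherwise the members of $\mathcal F$ are exactly the maximal cliques. A chordless cycle of length at least four gives (ii).

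In the remaining case, the graph is chordal and not complete. By Dirac (1961), it has two nonadjacent vertices $v,v'$ whose closed neighborhoods $A,A'$ are cliques. A vertex outside $A\cup A'$ gives (iii). If there is none, a third maximal clique contains some $p\in A\setminus A'$ and $p'\in A'\setminus A$. Then $v,p,p',v'$ is an induced path, giving (iv). $\square$

**Lemma 14.** *Let $|\mathcal F|\ge3$. For each shape of three-way table, there are a binary query $q$ and a polynomial-time map $z\mapsto X(z)$, from binary tables of that shape to $r$-way tables of a fixed shape, such that:*

1. *$q\cdot X(z)=0$ and $\|X(z)-X(z')\|_1\le2^r\|z-z'\|_1$;*
2. *$X(z)\equiv X(z')$ whenever $z,z'$ have the same two-way margins;*
3. *from any non-negative integer $y\equiv X(z)$, one can compute a non-negative integer table $\hat z$ whose two-way margins are at most those of $z$, and which has exactly $q\cdot y$ fewer records.*

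**Proof.** In cases (ii), (iii) and (iv) of Lemma 13, map the cell $(i,j,\kappa)$ to, respectively,
$$
(i,j,\kappa,\dots,\kappa),\qquad\big((i,j),(j,\kappa),(\kappa,i)\big),\qquad(\kappa,i,j,\kappa).
$$
Let $X(z)$ copy $z$ onto the image and vanish elsewhere, and let $q$ indicate the complement of the image. Every invariant margin of $X(z)$ is determined by the two-way margins of $z$, and each of those three margins appears among the invariants. The restriction of $y$ to the image is therefore a valid $\hat z$.

In case (i), put $q=0$. If $|W|=3$, take $X(z)=z$. To add an attribute, use the Lawrence lifting
$$
z^+(e,0)=z(e),\qquad z^+(e,1)=1-z(e).
$$
The margin omitting the new attribute is identically one. A margin omitting an old attribute consists of the corresponding margins of $z$ and $1-z$. The non-negative integer tables with these margins are thus exactly the liftings of binary tables with the margins of $z$. Each lifting doubles distances, and $|W|-3$ liftings suffice. $\square$

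### B.4 From a private mechanism to circuits

**Proof of Theorem 11.** Suppose $M$ satisfies Definition 2 for single binary queries. We may assume $\gamma<1$. Fix $k\ge2$, let $n$ be large, take $\nu$ from Lemma 12, and put $B=\nu^{\lceil2/\gamma\rceil}$.

Let $\mathcal G$ be any nonempty set of graphs on $[n]$ that contain a $k$-clique, and fix one ordered clique in each. Consider the following experiment.

1. For every $b\in[B]$, independently draw uniform graphs $G_{b,0},G_{b,1}\in\mathcal G$ and a uniform bit $\sigma_b$.
2. Apply Lemma 12 to the disjoint union of $G_{b,0}$ and $G_{b,1}$, using the fixed clique of $G_{b,\sigma_b}$.
3. Place these tables as diagonal blocks of a $B\nu\times B\nu\times3$ table $z$.
4. Run $M$ on $X(z)$ and $q$, and decode its output $y$ to $\hat z$ by Lemma 14.
5. Choose an independent uniform block $b^*\in[B]$.

*Most blocks yield a clique.* If $q\ne0$, the input has $N\le3\nu B$ records. Since $d$ is polynomial in $\nu$, for large $n$ we have
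$$
\mathbb E[q\cdot y]\le C(3\nu B)^{1-\gamma}\log^C(6d\nu B)\le B/4 .
$$
The same bound is trivial if $q=0$.

The margins of $\hat z$ are dominated by those of $z$, so $\hat z$ is supported on the diagonal blocks. Any block that has lost no records has exactly its original margins. With probability at least $3/4$, block $b^*$ is such a block. Lemma 12 then yields a clique, which lies in one of the block's two graphs.

*Privacy makes the mechanism change graphs.* Let $\pi_{ij}$ be the probability that block $b^*$ yields a clique of $G_{b^*,j}$, conditional on $\sigma_{b^*}=i$. Then $\sum_{i,j}\pi_{ij}\ge3/2$.

Changing $\sigma_{b^*}$ alone produces an equivalent input at distance at most $\Delta=60\cdot2^rk^2$. Apply Definition 1 and average over the other choices. This gives
$$
\pi_{00}\le e^{\epsilon\Delta}\pi_{10}+\delta',\qquad
\pi_{11}\le e^{\epsilon\Delta}\pi_{01}+\delta',\qquad
\delta'=\frac{e^{\epsilon\Delta}-1}{e^\epsilon-1}\,\delta(d).
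$$
For large $n$ we have $\delta'\le1/4$, and hence $(1+e^{\epsilon\Delta})(\pi_{01}+\pi_{10})\ge1$. With probability at least $\rho=e^{-\epsilon\Delta}/4$, the experiment therefore finds a clique of
$$
G^*=G_{b^*,\,1-\sigma_{b^*}}.
$$
Constructing the input used the graph $G^*$, but no clique of $G^*$.

*Fixing the advice.* Stop $M$ after $2/\rho$ times its expected-time bound. The success probability remains at least $\rho/2$. The graph $G^*$ is uniform on $\mathcal G$ and independent of $b^*$, the bits, the other graphs, and the coins of $M$. By averaging, we can fix all of these other choices, together with the cliques they use, so that the computation succeeds on at least a $\rho/2$ fraction of $\mathcal G$.

The result is a deterministic circuit with input $G^*$. Its size is polynomial in $\nu$ and $1/\rho$, hence $O_k(n^c)$, where $c$ depends on $M,\mathcal F,\gamma$ but not on $k$.

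Start with $\mathcal G$ equal to the set of all graphs on $[n]$ containing a $k$-clique. Remove the graphs solved by the circuit, and repeat the construction on those that remain. Initially $|\mathcal G|\le2^{n^2}$, so $O(n^2/\rho)$ circuits exhaust the set. Running all of them and checking their outputs decides $k$-Clique with a circuit of size $O_k(n^{c+2})$. This holds for every $k$, contradicting Assumption 3. $\square$
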